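# A Maximum Principle for Nonconvex Problems with Nonsmooth Mixed Constraints under a One-Point Interiority Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Maximum principles for nonsmooth mixed constraints are usually derived under a Lipschitz-type hypothesis imposed throughout a tube around the minimizer. We replace it by a one-point condition: at each nearby state, strictly feasible controls and their velocities come within an integrable multiple of the state displacement of the optimal ones. Velocity sets need not be convex. The control set has closed graph and is lower semicontinuous in the state, and the endpoint constraint requires a Lipschitz function of the endpoints to lie in a convex set. We obtain an absolutely continuous costate satisfying the Weierstrass and transversality conditions. Under a nondegeneracy condition imposed only on the optimal process, separately at each instant, it also satisfies the adjoint inclusion with multipliers. There are corresponding results for differential inclusions. Examples show that integrability, strict feasibility and convexity of the endpoint set cannot be dropped.*

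## 1 Introduction

Necessary conditions for problems with mixed constraints rest on some assumption about how the feasible controls vary with the state. For nonsmooth data the reference result is that of Clarke and de Pinho [6]. Their bounded slope condition makes this dependence pseudo-Lipschitz, with an integrability requirement on the modulus, throughout a tube around the minimizer. Li and Ye [14] reach it from weaker constraint qualifications. The underlying theory of differential inclusions [5], [12], [13], [18] makes assumptions of the same kind. For smooth data one can do without them, but the costate may then jump [9], and conditions that restore the classical conclusions are under active study [2], [15].

De Pinho and Silva [8] proposed to trade convexity for an "interiority" hypothesis, namely that the constraint can be made active at every nearby state. That hypothesis is not sufficient as stated (Example 6.1). We show that a different interiority hypothesis replaces both convexity and the tube condition. It involves no derivatives, and it compares each nearby state with the optimal state only. The feasible controls may therefore fail to be pseudo-Lipschitz in every tube, and even at every point of the optimal process.

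The usual proofs construct costates along perturbed minimizers and need the tube condition to pass to the limit. We instead construct a trajectory and an approximate costate together, as a fixed point, using a pointwise inequality (Lemma 3.2) in which the bound on the costate derivative is built in.

Hypotheses imposed only along the reference trajectory have precedents in the Łojasiewicz form of the maximum principle and Sussmann's extensions of it [17], and in [10] for the classical Euler–Lagrange equation. There the adjoint equation comes from a differential, or generalized differential, of the data along that trajectory. Here it comes from the normals to the constraint set. Combining continuous selections with a fixed point theorem to solve nonconvex inclusions goes back to [1], and Lemma 3.2 uses the proximal aiming argument of [7].

We consider the problem (P):

$$\left\{\begin{array}{ll}\text{Minimize } l(x(0),x(1)) \text{ subject to}&\\ \dot x(t)=f(t,x(t),u(t))&\text{a.e. }t\in[0,1],\\ g(t,x(t),u(t))\le 0&\text{a.e. }t\in[0,1],\\ u(t)\in U(t,x(t))&\text{a.e. }t\in[0,1],\\ e(x(0),x(1))\in C.&\end{array}\right.$$

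The state lies in $\mathbb R^n$, the control in $\mathbb R^k$, and $g$ takes values in $\mathbb R^m$. An *admissible process* is a pair $(x,u)$ satisfying the constraints, with $x\in W^{1,1}$ and $u$ measurable.

Let $R:[0,1]\to(0,\infty]$ be measurable. An admissible process $(\bar x,\bar u)$ is a *local minimizer of radius $R$* if it minimizes the cost among admissible processes with $|u(t)-\bar u(t)|\le R(t)$ a.e. and $x$ in some $W^{1,1}$ neighbourhood of $\bar x$. A weak minimizer is one of these, for a small constant $R$.

## 2 Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball, $d(v,A)$ for the distance from $v$ to $A$, and $a^+=\max\{a,0\}$. The tube around $\bar x$ is $T_\delta(t)=\bar x(t)+\delta\mathbb B$. Cones contain $0$ and need not be convex. A cone is *pointed* if a finite sum of its elements vanishes only when every term does.

The limiting normal cone is $N_A$, the limiting subdifferential is $\partial$, and Clarke's subdifferential is $\operatorname{co}\partial$. If $\Phi$ is Lipschitz near $0$, let $\mathcal A_r$ be the closed convex hull of its generalized Jacobians at the points of $r\mathbb B$. By [4, Section 2.6], for small $r$,

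$$\Phi(b)-\Phi(0)\in\mathcal A_rb\quad(|b|\le r),\qquad \bigcap_{r>0}\mathcal A_r=\mathcal A_0,\qquad \mathcal A_0^{T}\mu=\operatorname{co}\partial(\mu\cdot\Phi)(0).\tag{1}$$

We use the standard calculus of measurable multifunctions [16, Chapter 14]. This includes Castaing representations, measurable projection and selection, and the measurability of graphs of normal cones and subdifferentials. Three further facts are needed.

**(A)** A subset of $L^1$ is *decomposable* if, with $v$ and $v'$, it contains $1_Ev+1_{E^c}v'$ for every measurable $E$. A lower semicontinuous multifunction from a compact metric space to the nonempty closed decomposable subsets of $L^1([0,1];\mathbb R^d)$ has a continuous selection [11].

**(B)** A multifunction from a nonempty compact convex subset of a Banach space to itself, with closed graph and nonempty convex values, has a fixed point (Kakutani–Fan–Glicksberg).

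**(C)** Let $\{\cdot\}$ denote the fractional part. As $N\to\infty$,
$$\int_0^\tau 1_I(\{Nt\})\varphi(t)\,dt\to|I|\int_0^\tau\varphi(t)\,dt,$$
uniformly over $\tau\in[0,1]$, intervals $I\subset[0,1)$, and $\varphi$ in any compact subset of $L^1$. This is clear for one continuous $\varphi$, and follows in general by approximation.

The endpoint data satisfy the following standing hypothesis.

**(E)** The functions $l$ and $e$ are Lipschitz near $(\bar x(0),\bar x(1))$, and the finite-dimensional set $C$ is closed and convex.

This covers convex endpoint sets and finite systems of Lipschitz equalities and inequalities.

## 3 Auxiliary Results: A Pointwise Inequality

For a cone $\mathcal N\subset\mathbb R^n\times\mathbb R^n$ define

$$\Delta_{\mathcal N}(w,p)=\inf\Big\{\Big|w-\sum_iw_i\Big|+\sum_i|p_i-\alpha_ip|\ :\ (w_i,p_i)\in\mathcal N,\ \alpha_i\ge0,\ \sum_i\alpha_i=1\Big\},$$

where the sums are finite. This function will measure the error in the adjoint inclusion.

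It satisfies $0\le\Delta_{\mathcal N}\le|w|+|p|$, is $1$-Lipschitz in each argument, and increases when $\mathcal N$ decreases. It is convex in $w$, because two admissible families can be rescaled and concatenated. Carathéodory's theorem, applied to the vectors $(w_i,\alpha_i,|p_i-\alpha_ip|)$, shows that $n+2$ terms suffice.

**Lemma 3.1** *Let $\mathcal N_j$ be decreasing closed cones, and put $D(p)=\{w:(w,p)\in\bigcap_j\mathcal N_j\}$. If $D(0)$ is pointed and $\Delta_{\mathcal N_j}(w,p)=0$ for every $j$, then $w\in\operatorname{co}D(p)+\operatorname{co}D(0)$.*

*Proof.* Choose $(w_i^j,p_i^j)\in\mathcal N_j$ and weights $\alpha_i^j$, for $i\le n+2$, so that the expression defining $\Delta$ tends to zero. The $p_i^j$ are bounded. So are the $w_i^j$: otherwise, dividing by $\max_i|w_i^j|$ and passing to a subsequence gives elements of $D(0)$, not all zero, with zero sum.

In the limit along a subsequence, $w=\sum w_i$ with $(w_i,\alpha_ip)\in\bigcap_j\mathcal N_j$. Thus $w_i\in\alpha_iD(p)$ if $\alpha_i>0$, and $w_i\in D(0)$ otherwise. ∎

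Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$, $\kappa\ge0$ and $\varepsilon>0$. We say that $F$ has *property $(\kappa,\varepsilon,\mathcal N)$ at $(\bar x,\bar v)$* if, for every $y\in\bar x+\varepsilon\mathbb B$ and $\theta>0$, the graph of $F$ contains a closed set $G$ such that:

1. $G$ contains a point $(y,v_0)$ with $|v_0-\bar v|\le\kappa|y-\bar x|+\theta$;
2. all proximal normals to $G$ at points of $(\bar x,\bar v)+\varepsilon\mathbb B$ lie in $\mathcal N$.

For a closed graph we shall take $G$ to be the graph itself. Smaller sets are needed for strict inequality constraints.

**Lemma 3.2** *Suppose $F$ has property $(\kappa,\varepsilon,\mathcal N)$ at $(0,0)$. Let $0<\theta\le s$ and $5(1+\kappa)(|x|+s)\le\varepsilon$. Then for every $p$ there are $v\in F(x)$ and $w\in\kappa|p|\mathbb B$ with*

$$|v|\le\kappa(|x|+s)+2s,\qquad p\cdot v+w\cdot x\ge s\,\Delta_{\mathcal N}(w,p)-\theta|p|.$$

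*Proof.* Write $\Delta=\Delta_{\mathcal N}$. Let $w$ maximize the concave function $w\cdot x-s\Delta(w,p)$ over $\kappa|p|\mathbb B$. There is a subgradient $h\in\mathbb B$ of $\Delta(\cdot,p)$ at $w$ such that $y=x-sh$ is normal to this ball at $w$. Hence

$$w\cdot y=\kappa|p||y|.\tag{2}$$

Put $a=w\cdot h-\Delta(w,p)$, so that $w'\cdot h\le a+\Delta(w',p)$ for all $w'$. If $(w',p')\in\mathcal N$ and $\alpha>0$, then $\Delta(w'/\alpha,p)\le|p'/\alpha-p|$. Therefore
$$w'\cdot h\le\alpha a+|p'-\alpha p|\qquad\text{for all }(w',p')\in\mathcal N,\ \alpha\ge0.$$

Taking $(w',p')=0$ gives $a\ge-|p|$, so the compact convex set $V=\{v\in\mathbb B:p\cdot v\ge-a\}$ is nonempty. By the minimax theorem, for $(w',p')\in\mathcal N$,
$$\min_{v\in V}p'\cdot v=\sup_{\alpha\ge0}\big(-|p'-\alpha p|-\alpha a\big)\le-w'\cdot h.$$
Thus every element of $\mathcal N$ has nonpositive scalar product with some element of $W=\{h\}\times V$.

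Take $G$ and $z_0=(y,v_0)$ as in the property. Fix $N$ and define $z_1,\dots,z_N$ recursively. Given $z_i$, let $\pi_i$ be a nearest point of $G$, choose $\omega_i\in W$ with $(z_i-\pi_i)\cdot\omega_i\le0$, and set $z_{i+1}=z_i+(s/N)\omega_i$. This choice is possible because $z_i-\pi_i$ is a proximal normal at $\pi_i$, and
$$|\pi_i|\le|z_0|+2|z_i-z_0|\le(1+\kappa)(|x|+s)+s+2\sqrt2\,s\le\varepsilon .$$

We have $d(z_{i+1},G)^2\le d(z_i,G)^2+2s^2/N^2$. So $z_N$ lies in the compact set $z_0+sW$ and satisfies $d(z_N,G)^2\le2s^2/N$. Letting $N\to\infty$, we find $v_1\in V$ with $(x,v_0+sv_1)\in G$.

The vector $v=v_0+sv_1$ has the required norm bound, and by (2),
$$p\cdot v\ge-\kappa|p||y|-\theta|p|-sa=-w\cdot x+s\Delta(w,p)-\theta|p|.\qquad∎$$

## 4 Differential Inclusions Without Lipschitz Continuity

Consider the problem (Q):
$$\text{Minimize } l(x(0),x(1))\ \text{ subject to }\ \dot x(t)\in F(t,x(t))\ \text{a.e.},\quad e(x(0),x(1))\in C.$$

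The hypotheses involve an admissible arc $\bar x$ and some $\delta>0$.

**(F1)** $F$ is closed valued and Lebesgue–Borel measurable. For a.e. $t$, $F(t,\cdot)$ is lower semicontinuous on $T_\delta(t)$.

**(F2)** There is $\kappa\in L^1$ such that, for a.e. $t$,
$$d(\dot{\bar x}(t),F(t,x))\le\kappa(t)|x-\bar x(t)|\qquad\text{for all }x\in T_\delta(t).$$

**Proposition 4.1** *Let $\bar x$ be a $W^{1,1}$ local minimizer for (Q), and assume E, F1 and F2. Let $\varepsilon_j(t)>0$ be measurable functions, and let $\mathcal N_j(t)$ be closed cones, measurable in $t$ and decreasing in $j$. Suppose that $F(t,\cdot)$ has property $(\kappa(t),\varepsilon_j(t),\mathcal N_j(t))$ at $(\bar x(t),\dot{\bar x}(t))$ for every $j$ and a.e. $t$.*

*Then there exist $p\in W^{1,1}$, $\lambda\ge0$ and $\nu$ such that*

$$\lambda+|\nu|>0,\qquad \nu\in N_C\big(e(\bar x(0),\bar x(1))\big),\tag{3}$$
$$(p(0),-p(1))\in\operatorname{co}\partial(\lambda l+\nu\cdot e)(\bar x(0),\bar x(1)),\tag{4}$$

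*and, for a.e. $t$,*

$$|\dot p(t)|\le\kappa(t)|p(t)|,\tag{5}$$
$$p(t)\cdot v\le p(t)\cdot\dot{\bar x}(t)\quad\text{for all }v\in F(t,\bar x(t)),\tag{6}$$
$$\Delta_{\mathcal N_j(t)}(\dot p(t),p(t))=0\quad\text{for all }j.\tag{7}$$

The proof is deferred to Section 7. When $e$ is the identity, the nontriviality condition in (3) is equivalent to the usual $\lambda+\|p\|_\infty>0$. By (5), $p$ vanishes either everywhere or nowhere.

Let $G(t)$ be the graph of $F(t,\cdot)$ over $T_\delta(t)$, and put
$$D(t,p)=\{w:(w,p)\in N_{G(t)}(\bar x(t),\dot{\bar x}(t))\}.$$

**Theorem 4.2** *Let $\bar x$ be a $W^{1,1}$ local minimizer for (Q). Assume E, F1, F2, and that $G(t)$ is closed for a.e. $t$. Then there is a triple $(p,\lambda,\nu)$, with $p\in W^{1,1}$ and $\lambda\ge0$, satisfying (3)–(6) and the following for a.e. $t$.*

*(i) For every $\varepsilon>0$ there are limiting normals $(w_i,p_i)$ to $G(t)$, at points within $\varepsilon$ of $(\bar x(t),\dot{\bar x}(t))$, and convex weights $\alpha_i$, such that*
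$$\Big|\dot p(t)-\sum_i w_i\Big|+\sum_i|p_i-\alpha_ip(t)|<\varepsilon.$$

*(ii) If $D(t,0)$ is pointed, then $\dot p(t)\in\operatorname{co}D(t,p(t))+\operatorname{co}D(t,0)$.*

*(iii) If $D(t,0)=\{0\}$, then the extended Euler–Lagrange inclusion holds:*
$$\dot p(t)\in\operatorname{co}\{w:(w,p(t))\in N_{G(t)}(\bar x(t),\dot{\bar x}(t))\}.$$

*Proof.* Take $\varepsilon_j=\delta/(2j)$. Let $\mathcal N_j(t)$ be the union of the cones $N_{G(t)}(z)$ over the points $z\in G(t)$ within $\varepsilon_j$ of $(\bar x(t),\dot{\bar x}(t))$. These cones are closed and measurable, and they decrease to $N_{G(t)}(\bar x(t),\dot{\bar x}(t))$. By F2, the required property holds with $G=G(t)$. Now apply Proposition 4.1 and Lemma 3.1. ∎

By Mordukhovich's criterion [16, Theorem 9.40], the condition in (iii) says that $F(t,\cdot)$ is pseudo-Lipschitz near $(\bar x(t),\dot{\bar x}(t))$. The neighbourhood and the constant may depend on $t$ in any manner.

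Case (ii) allows more. For instance, $F(x)=\{v\in\mathbb R^2:v_1^3\ge x_2|x|^2\}$ satisfies F2 along $\bar x=0$ with $\kappa=1$. Here $D(t,0)$ is a ray, so $F$ is not pseudo-Lipschitz at any point of the reference process.

Lower semicontinuity can be exchanged for convexity, and for strong minimizers F2 is needed only for the convex hull.

**Theorem 4.3** *Assume E.*

*(a) Theorem 4.2 remains true if lower semicontinuity in F1 is replaced by convexity of the values of $F$, provided (6) is restricted to $v\in\liminf_{x\to\bar x(t)}F(t,x)$.*

*(b) Let $\bar x$ be an $L^\infty$ local minimizer for (Q). On the tube, let $F$ have nonempty compact values and be measurable in $t$, continuous in $x$ and integrably bounded. If $\operatorname{co}F$ satisfies F2, then the conclusions of Theorem 4.2 hold with $\operatorname{co}F$ in place of $F$.*

This is also proved in Section 7. Part (b) gives the necessary conditions of the relaxed problem without any relaxation theorem, and without assuming that $\bar x$ solves that problem.

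## 5 Nonsmooth Mixed Constraints

We return to (P). Let $S(t)$ be the graph of $U(t,\cdot)$, and define the set of strictly feasible controls
$$\Omega(t,x)=\{u\in U(t,x):\ g_i(t,x,u)<0\text{ for all }i,\ \ |u-\bar u(t)|<R(t)\}.$$
We allow $m=0$. The following are to hold for some $\delta>0$ and a.e. $t$.

**(H1)** The functions $f$ and $g$ are measurable in $t$ and locally Lipschitz in $(x,u)$.

**(H2)** $U$ is Lebesgue–Borel measurable, $S(t)$ is closed, and $x\mapsto\{u\in U(t,x):|u-\bar u(t)|<R(t)\}$ is lower semicontinuous on $T_\delta(t)$.

**(INT\*)** There is $\kappa\in L^1$ such that, for all $x\in T_\delta(t)$,
$$\inf_{u\in\Omega(t,x)}\big(|u-\bar u(t)|+|f(t,x,u)-\dot{\bar x}(t)|\big)\le\kappa(t)|x-\bar x(t)|.$$

No integrability is required of the local Lipschitz constants in H1. Any measurable closed control set $U(t)$, independent of $x$, satisfies H2.

Multipliers for $g$ require a further assumption, as the constraint $u^3\le0$ shows. Unless another point is indicated, subdifferentials in $(x,u)$ and normal cones are taken at $(\bar x(t),\bar u(t))$. Let $M(t)$ be the cone of vectors

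$$\sum_ic_i\gamma_i+\eta,\qquad c_i\ge0,\quad c_i\,g_i(t,\bar x(t),\bar u(t))=0,\quad\gamma_i\in\operatorname{co}\partial_{x,u}g_i,\quad\eta\in N_{S(t)}.\tag{8}$$

**(ND)** For a.e. $t$, a vector (8) vanishes only if $c=0$, and the cone $Z(t)=\{w:(w,0)\in M(t)\}$ is pointed.

**Theorem 5.1** *Let $(\bar x,\bar u)$ be a local minimizer of radius $R$ for (P). Assume E, H1, H2 and INT\*. Then there exist $p\in W^{1,1}$, $\lambda\ge0$ and $\nu$ satisfying (3)–(5) and, for a.e. $t$,*

$$p(t)\cdot f(t,\bar x(t),u)\le p(t)\cdot f(t,\bar x(t),\bar u(t))\quad\text{for all }u\in\operatorname{cl}\Omega(t,\bar x(t)).\tag{9}$$

*If ND also holds, there are measurable functions $r$ and $\eta$ such that, for a.e. $t$,*

$$(-\dot p(t),0)+\eta(t)\in\operatorname{co}\partial_{x,u}(p(t)\cdot f)+\sum_ir_i(t)\operatorname{co}\partial_{x,u}g_i,\tag{10}$$
$$\eta(t)\in\operatorname{co}N_{S(t)},\qquad r(t)\le0,\qquad r(t)\cdot g(t,\bar x(t),\bar u(t))=0.\tag{11}$$

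*Proof.* Introduce a state $z\in\mathbb R^k$ with free endpoints, and set
$$F(t,x,z)=\{(f(t,x,u),\,u-\bar u(t)):u\in\operatorname{cl}\Omega(t,x)\}.$$
Then $(\bar x,0)$ is a $W^{1,1}$ local minimizer for the resulting problem (Q).

The values of $F$ are closed. Strict continuous inequalities preserve lower semicontinuity, so $F(t,\cdot)$ is lower semicontinuous on the tube. The members of a Castaing representation of $U$ that lie in $\Omega(t,x)$ are dense in it, which gives measurability. Thus F1 holds, and INT\* gives F2.

Put $\varepsilon_j(t)=\min\{\delta,R(t)\}/(2j)$. Let $\mathcal N_j(t)$ be the closure of the set of $(w,0,p',q')$ for which

$$(w,q')\in-\operatorname{co}\partial(p'\cdot f)(t,x,u)+\sum_ic_i\operatorname{co}\partial g_i(t,x,u)+N_{S(t)}(x,u)\tag{12}$$

at some $(x,u)\in S(t)$ within $2\varepsilon_j(t)$ of $(\bar x(t),\bar u(t))$, where $c\ge0$ and $c_i=0$ whenever $g_i(t,x,u)<-\varepsilon_j(t)$. These cones are measurable in $t$ and decreasing in $j$.

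We verify the property required in Proposition 4.1, suppressing $t$. Given $y\in\bar x+\varepsilon_j\mathbb B$ and $\theta>0$, choose $u_0\in\Omega(y)$ within $\theta$ of the infimum in INT\*. Choose $\beta\in(0,\varepsilon_j)$ with $g_i(y,u_0)\le-\beta$ for all $i$, and $R'\in(\varepsilon_j,R)$ with $|u_0-\bar u|\le R'$. The set
$$G=\{(x,z,f(x,u),u-\bar u):\ (x,u)\in S,\ z\in\mathbb R^k,\ g_i(x,u)\le-\beta\ \forall i,\ |u-\bar u|\le R'\}$$
is closed, lies in the graph of $F$, and satisfies the first requirement.

A proximal normal to $G$ has the form $(w,0,p',q')$, since $z$ is free. Suppose its base point is within $\varepsilon_j$ of the reference point and corresponds to $(x_1,u_1)$. The constraint involving $R'$ is inactive there. For large $\sigma$, the function
$$\varphi(x,u)=-w\cdot x-q'\cdot u-p'\cdot f(x,u)+\sigma|(x,u)-(x_1,u_1)|^2$$
therefore has a strict local minimum at $(x_1,u_1)$ on $S\cap\{g_i\le-\beta\ \forall i\}$.

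Minimize $\varphi+N\sum_i((g_i+\beta)^+)^2$ over the part of $S$ in a small closed ball about $(x_1,u_1)$. The minimizers converge to $(x_1,u_1)$ as $N\to\infty$. Their stationarity conditions give (12), with $c_i=2N(g_i+\beta)^+$ and with an error in $(w,q')$ that tends to zero. Hence the normal lies in $\mathcal N_j$.

Proposition 4.1 now provides a costate $(p,q)$. By (7), $\dot q=0$, and by (4), $q(1)=0$. So $q=0$, and (3)–(5) and (9) follow.

Assume ND, and let $(w,0,p',q')\in\bigcap_j\mathcal N_j(t)$. It is a limit of vectors satisfying (12) at points tending to $(\bar x(t),\bar u(t))$. The coefficients $c$ remain bounded, since otherwise division by $|c|$ would give in the limit a vanishing vector (8) with $c\ne0$. Therefore
$$(w,q')\in-\operatorname{co}\partial(p'\cdot f)+M(t).$$
In particular, the cone $D(0)$ of Lemma 3.1 lies in $Z(t)\times\{0\}$ and is pointed. That lemma gives
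$$(\dot p(t),0)\in-\operatorname{co}\partial(p(t)\cdot f)+\operatorname{co}M(t).$$
Measurable selection, with $r=-c$, yields (10) and (11). ∎

**Integrability of the multiplier.** Suppose there are $K_1>0$ and unit vectors $h(t)\in\mathbb R^n\times\mathbb R^k$ such that $\gamma_i\cdot h(t)\ge K_1$ for all subgradients in (8) of active constraints, and $\eta\cdot h(t)\ge0$ for all $\eta\in N_{S(t)}$. Taking the scalar product of (10) with $h(t)$ gives
$$K_1\sum_i|r_i(t)|\le(\kappa(t)+L(t))\,|p(t)|,$$
where $L(t)$ is any Lipschitz constant of $f(t,\cdot,\cdot)$ near $(\bar x(t),\bar u(t))$. So $r\in L^1$ if $L\in L^1$.

When $U$ does not depend on $x$, the existence of such an $h$ implies ND. Indeed, a vector (8) with $c\ne0$ has positive scalar product with $h(t)$, while one with $c=0$ has zero state component. In this case $\eta(t)=(0,\xi(t))$ with $\xi(t)\in\operatorname{co}N_{U(t)}(\bar u(t))$.

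This condition differs from the positive linear independence hypothesis of [8] in three ways. It is imposed only on the optimal process, it allows $h$ a state component, and it requires compatibility with $U$.

**Comparison with the bounded slope condition.** The hypotheses differ from those of [6] even for polynomial data. Take $f=u$, $U=\mathbb R$, $R=\infty$, $(\bar x,\bar u)=(0,0)$ and
$$g(t,x,u)=t^2(x-t)-(u-t)^3.$$
Strict feasibility means $u>t(1+b)$, where $b^3=x/t-1$. Since $|1+b|\le\frac43|1+b^3|$, INT\* holds with constant $\kappa$. ND holds because $g_u(t,0,0)=-3t^2\ne0$.

However, at $(x,u)=(t,t)$ we have $g=g_u=0$ and $g_x\ne0$. The bounded slope condition therefore fails in every tube.

On the other hand, [5] and [6] allow arbitrary closed endpoint sets and use the limiting subdifferential of $l$, so our theorems do not contain theirs. Example 6.3 shows that arbitrary closed endpoint sets cannot be admitted under a one-point hypothesis.

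## 6 Counterexamples

In each example the reference process is zero and $e$ is the identity.

**Example 6.1 (integrability of $\kappa$).** Minimize $y(1)-x(1)/2$ subject to $y(0)=0$ and
$$\dot x=0,\qquad\dot y=4u_2^2,\qquad u_1+x-t^3-8u_2^3\le0,\qquad u\in\{0\}\times[-1,1].$$
If $x\le0$, the cost is nonnegative. If $0<x\le1$, then
$$y(1)\ge\int_0^1((x-t^3)^+)^{2/3}dt=x\int_0^1(1-\tau^3)^{2/3}d\tau\ge\tfrac34x.$$
So zero is a local minimizer.

The constraint is inactive for $t>0$, so ND holds, and (10)–(11) force $r=0$ and $p$ constant. Transversality gives $p_x(0)=0$, $p_x(1)=\lambda/2$ and $p_y(1)=-\lambda$. All multipliers therefore vanish.

Here INT\* holds with the nonintegrable function $\kappa(t)=2/t^2$. For the inclusion $\dot x=0$, $\dot y\ge((x-t^3)^+)^{2/3}$, the same argument shows that Theorem 4.2 fails with $\kappa(t)=1/t$.

Truncate $u_2$ outside $[-1,1]$ in the formulas for $f$ and $g$. The example then satisfies all the hypotheses of [8, Theorem 5.1], with $\delta=1$ and $h=(1,0)$. That theorem thus does not hold as stated.

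**Example 6.2 (strict feasibility).** Minimize $-x_1(1)$ subject to $x_2(0)=0$, $u\in\mathbb R$ and
$$\dot x_1=0,\qquad\dot x_2=u,\qquad\min\{x_1-t,\ \max\{x_1-|u|,\ ux_2\}\}\le0.$$
If $x_1>0$, then for $t<x_1$ we need $|u|\ge x_1$ and $ux_2\le0$. The second inequality makes $x_2^2$ nonincreasing, so $x_2=0$ and $u=0$ there, contradicting the first. Hence zero is optimal.

One of the controls $u=\pm x_1$ is always feasible. So INT\* would hold with $\kappa=2$ if $\Omega$ were defined by $g\le0$. Yet the constraint is inactive for $t>0$, so $p$ is constant, with $p_1(0)=0$, $p_1(1)=\lambda$ and $p_2(1)=0$. Again all multipliers vanish.

**Example 6.3 (convexity of $C$).** The obstruction here is of the kind found by Bressan [3]. For $a,b\in2\mathbb B\subset\mathbb R^2$ put
$$\psi(a,b)=|b-a|+|\det(a,b)|,\qquad\Gamma(a)=\{b\in2\mathbb B:\psi(a,b)\ge1\}.$$
Then $a\notin\Gamma(a)$.

The multifunction $\Gamma$ has nonempty values and is Lipschitz. To see this, start from $b$ with $\psi(a,b)<1$. Move $b$ straight away from $a$, and then, if it reaches the circle $|b|=2$, along the circle away from $a$. While $\psi<1$, it increases at rate at least $1/2$; on the circle this holds because $|a|>1$ and the angle between $a$ and $b$ is below $\pi/6$. Hence $d(b,\Gamma(a))\le2(1-\psi(a,b))^+$, and the claim follows since $\psi$ is Lipschitz.

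Let $\pi$ be the projection onto $2\mathbb B$. With state $(\sigma,y,z)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, minimize $\sigma(1)$ subject to
$$\dot\sigma=0,\qquad\dot y=0,\qquad\dot z=2(|\sigma|-t)^+\pi(y/\sigma^4),\qquad z(0)=0,$$
and the terminal condition $y\in\sigma^4\Gamma(\pi(z/\sigma^2))$. At $\sigma=0$ these mean $\dot z=0$ and $y=0$. Hypotheses F1 and F2 hold with $\kappa=4$, and the graph is closed.

If $0<|\sigma|\le1$, then $z(1)=\sigma^2\pi(y/\sigma^4)$, and admissibility would make $y/\sigma^4$ a fixed point of $\Gamma$. So zero is a local minimizer.

The terminal set is the graph of a multifunction of $(\sigma,z)$ whose local Lipschitz constant tends to zero with $\sigma$. Its limiting normals at the origin therefore have only a $y$ component. For each $t>0$ the dynamics vanish near the origin, so $p$ is constant. Transversality gives $p_\sigma=p_y=0$ at time $0$, and $p_z=0$, $p_\sigma=-\lambda$ at time $1$. All multipliers vanish, even if the normal cone is convexified.

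## 7 Proof of Proposition 4.1

Steps 1–4 prove the proposition. Step 5 gives the changes needed for Theorem 4.3.

**Step 1:** *Normalization.*

Replacing $F(t,x)$ by $F(t,\bar x(t)+x)-\dot{\bar x}(t)$ and translating the endpoint data, we assume $\bar x=0$. Write $\Delta_j(t,w,p)=\Delta_{\mathcal N_j(t)}(w,p)$. It is measurable in $t$, as one sees from a Castaing representation of $\mathcal N_j$. Set
$$\Phi(b)=(l(b)-l(0),\,e(b)-e(0)),\qquad K=(-\infty,0]\times(C-e(0)).$$

Let $M>0$ be a Lipschitz constant of $\Phi$ near $0$, put $M_1=M\exp\|\kappa\|_1$, and define
$$\mathcal P=\Big\{p\in W^{1,1}:|p(1)|\le M,\ \ |\dot p(t)|\le\kappa(t)M\exp\int_t^1\kappa\ \text{ a.e.}\Big\}.$$
This set is convex and compact in the uniform norm. Its elements satisfy $|p(t)|\le M\exp\int_t^1\kappa\le M_1$.

Choose bounded measurable selections $v_1,v_2,\dots$ of $F(t,0)$ whose values are dense in it for a.e. $t$. They are obtained from a Castaing representation by replacing large values with $0\in F(t,0)$.

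**Step 2:** *A continuous choice of velocities.*

Fix $j$, and let $s\in(0,1/j)$ be small. Put
$$c=1+\max_{i\le j}\|v_i\|_\infty,\qquad r=s\,(5+\|\kappa\|_1+jc)\exp\|\kappa\|_1 .$$
We require that $r\le\delta$ and that $\Phi$ be $M$-Lipschitz near $2r\mathbb B$. For $i\le j$ define the measurable functions
$$\omega_i(t)=\min\Big\{1,\ \sup_{|x|\le r}d(v_i(t),F(t,x))\Big\}.$$
Lower semicontinuity and dominated convergence give $\|\omega_i\|_1\to0$ as $s\to0$.

For an integer $N$, the sets $E_i=\{t:\{Nt\}\in[(i-1)s,is)\}$, $i\le j$, are disjoint and each has measure $s$. By (C) we can choose $N$ so that, for all $p\in\mathcal P$ and $i\le j$,

$$\int_{E_i}\big((p\cdot v_i)^+-M_1c\,\omega_i\big)dt\ge s\int_0^1\big((p\cdot v_i)^+-M_1c\,\omega_i\big)dt-s^2.\tag{13}$$

Let $E=\bigcup_iE_i$, and let $\rho$ solve
$$\dot\rho=\kappa(\rho+s)+3s+c1_E,\qquad\rho(0)=2s.$$
Gronwall's inequality gives $\rho\le r$. The set
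$$J=\{t\notin E:\ 5(1+\kappa(t))(r+s)\le\varepsilon_j(t)\}$$
has measure tending to $1$ as $s\to0$. Define

$$\chi(t,w,p)=\begin{cases}s\Delta_j(t,w,p),&t\in J,\\(p\cdot v_i(t))^+-M_1c\,\omega_i(t),&t\in E_i,\\0,&\text{otherwise.}\end{cases}$$

For $|x|\le\rho(t)$ and $|p|\le M_1$, let $\Psi(t,x,p)$ be the closure of the set of $(v,w)\in F(t,x)\times\kappa(t)|p|\mathbb B$ satisfying

$$|v|<\dot\rho(t),\qquad p\cdot v+w\cdot x>\chi(t,w,p)-s^2.\tag{14}$$

This set is nonempty for a.e. $t$, as three cases show.

1. If $t\in J$, apply Lemma 3.2 with $\theta\le s$ and $\theta M_1<s^2$.
2. If $t\in E_i$ and $\chi>0$, then $p\cdot v_i(t)>0$ and $\omega_i(t)<1$. Take $w=0$, and let $v$ be a point of $F(t,x)$ nearest to $v_i(t)$. Then $|v|<c$ and $p\cdot v\ge\chi$.
3. In the remaining case $\chi\le0$. By F2 there is $v\in F(t,x)$ with $|v|\le\kappa|x|$. Take $w=\kappa|p|x/|x|$, or $w=0$ if $x=0$. Then $p\cdot v+w\cdot x\ge0$.

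The inequalities in (14) are strict and continuous in $(x,p,v,w)$. Hence $\Psi(t,\cdot,\cdot)$ is lower semicontinuous.

Consider the convex set
$$\mathcal X=\{x\in W^{1,1}:|x(t)|\le\rho(t)\text{ for all }t,\ \ |\dot x|\le\dot\rho\text{ a.e.}\},$$
which is compact in the uniform norm. For $(x,p)\in\mathcal X\times\mathcal P$, the multifunction $t\mapsto\Psi(t,x(t),p(t))$ is measurable and bounded by $\dot\rho+M_1\kappa$. Its measurable selections form a nonempty closed decomposable set $\mathcal S(x,p)\subset L^1$.

If $(x_n,p_n)\to(x,p)$ and $\sigma\in\mathcal S(x,p)$, dominated convergence gives
$$d_{L^1}(\sigma,\mathcal S(x_n,p_n))=\int_0^1d\big(\sigma(t),\Psi(t,x_n(t),p_n(t))\big)dt\to0.$$
So $\mathcal S$ is lower semicontinuous. By (A) it has a continuous selection $(x,p)\mapsto(v[x,p],w[x,p])$.

**Step 3:** *A fixed point gives approximate multipliers.*

Consider the compact convex set of tuples
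$$(x,p,a,A,\mu)\in\mathcal X\times\mathcal P\times s\mathbb B\times\mathcal A_{2r}\times\mathbb B.$$
Write $b=(x(0),x(1))$ and $(\xi_0,\xi_1)=A^T\mu$. Associate with such a tuple all $(x',p',a',A',\mu')$ for which

$$x'(t)=a+\int_0^tv[x,p],\qquad p'(t)=-\xi_1-\int_t^1w[x,p],$$
$$a'\in s\mathbb B,\qquad a'\cdot(p(0)-\xi_0)=s|p(0)-\xi_0|,$$
$$A'\in\mathcal A_{2r},\qquad A'b=\Phi(b),\qquad\mu'\in\partial d(\cdot,K)\big(\Phi(b)+(s^2,0)\big).$$

The bounds on $v$ and $w$ give $x'\in\mathcal X$ and $p'\in\mathcal P$. This multifunction has closed graph and convex values, which are nonempty by (1). By (B) it has a fixed point $(x,p,a,A,\mu)$.

At the fixed point, $x$ is a trajectory of $F$ with $\|x\|_\infty\le r$ and $\|\dot x\|_1\le r$. For small $s$, optimality implies $\Phi(b)+(s^2,0)\notin K$. Hence $|\mu|=1$, and $\mu$ is normal to $K$ at the projection $\zeta$ of this point onto $K$. Since $0\in K$,
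$$|\zeta|\le2Mr+s^2,\qquad\mu\cdot\Phi(b)\ge-s^2.$$

Integrating (14), which holds with weak inequalities on $\Psi$, we obtain

$$\begin{aligned}\int_0^1\chi(t,\dot p,p)\,dt-s^2&\le p(1)\cdot x(1)-p(0)\cdot x(0)\\&=-\mu\cdot Ab-(p(0)-\xi_0)\cdot a\\&\le s^2-s|p(0)-\xi_0|.\end{aligned}\tag{15}$$

Now use (13) on $E$ and the bound $\Delta_j(t,\dot p,p)\le M_1(1+\kappa)$ outside $J$. After division by $s$,

$$\begin{aligned}&|p(0)-\xi_0|+\int_0^1\Delta_j(t,\dot p,p)\,dt+\sum_{i\le j}\int_0^1(p\cdot v_i)^+dt\\&\qquad\le(j+2)s+M_1c\sum_{i\le j}\|\omega_i\|_1+M_1\int_{[0,1]\setminus J}(1+\kappa)\,dt.\end{aligned}\tag{16}$$

For fixed $j$, the right side tends to zero with $s$.

**Step 4:** *Passage to the limit.*

For each $j$, choose $s$ so that $r$, $|\zeta|$ and the right side of (16) are at most $1/j$. Denote the resulting objects by $p_j$, $A_j$ and $\mu_j$. Along a subsequence:

- $p_j\to p$ uniformly and $\dot p_j\to\dot p$ weakly in $L^1$;
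- $A_j\to A\in\mathcal A_0$;
- $\mu_j\to\mu=(\lambda,\nu)\in N_K(0)$, with $|\mu|=1$.

This gives $\lambda\ge0$ and (3). By construction and (16), $(p(0),-p(1))=A^T\mu$, so (1) gives (4). The inequalities $|\dot p_j|\le\kappa|p_j|$ pass to the weak limit and give (5). By (16), $p\cdot v_i\le0$ a.e. for every $i$, and density gives (6).

Finally, fix $i$. For $j\ge i$ we have $\Delta_i\le\Delta_j$, so
$$\int_0^1\Delta_i(t,\dot p_j,p)\,dt\le1/j+\|p_j-p\|_\infty.$$
The functional $w\mapsto\int_0^1\Delta_i(t,w,p)\,dt$ is convex and continuous on $L^1$, hence weakly lower semicontinuous. It therefore vanishes at $\dot p$. This gives (7) and proves Proposition 4.1. ∎

**Step 5:** *Proof of Theorem 4.3.*

In both parts it suffices to adapt Steps 1–4, using the cones from the proof of Theorem 4.2.

*(a)* Take the $v_i$ dense in $\liminf_{x\to0}F(t,x)$. This set is closed and contains $0$. It is measurable in $t$, being the zero set of the Carathéodory function $(t,v)\mapsto\inf_{r>0}\sup_{|x|\le r}d(v,F(t,x))$. With this choice we still have $\|\omega_i\|_1\to0$.

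Define $\Psi$ using weak inequalities in (14). Since $\chi$ is convex in $w$, $\Psi$ has nonempty compact convex values and closed graph in $(x,p)$.

In Step 3, allow every $(v,w)\in\mathcal S(x,p)$ in place of a continuous selection. The resulting multifunction has convex values. Its graph is closed, by weak compactness in $L^1$ and Mazur's lemma. The rest of the proof is unchanged.

*(b)* Carry out Step 2 for $\operatorname{co}F$. In the definition of $\mathcal X$, replace $|\dot x|\le\dot\rho$ by $|\dot x|\le c_0$, where $c_0\in L^1$ bounds the normalized $F$. Write $y=(x,p)$ and $\|u\|_*=\max_t|\int_0^tu|$. Let $\mathcal T(y)$ be the set of measurable selections of $F(t,x(t))$. As in Step 2, $\mathcal T$ satisfies the hypotheses of (A).

We claim that $\mathcal T$ has a continuous selection $\tilde v$ with $\|\tilde v[y]-v[y]\|_*\le s^2$ for all $y$.

Given $y_0$, Aumann's convexity theorem, applied on the intervals of a fine partition, provides $u_0\in\mathcal T(y_0)$ with $\|u_0-v[y_0]\|_*<s^2/2$. Replacing $\mathcal T(y_0)$ by $\{u_0\}$ preserves lower semicontinuity. So (A) gives a continuous selection through $u_0$, and the strict inequality persists near $y_0$.

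By compactness there are continuous selections $u^1,\dots,u^q$ of $\mathcal T$ and a partition of unity $\phi_1,\dots,\phi_q$ such that
$$\Big\|\sum_i\phi_i(y)u^i[y]-v[y]\Big\|_*<s^2/2\qquad\text{for all }y.$$
For an integer $N'$, set
$$\tilde v[y](t)=u^i[y](t)\quad\text{when}\quad\sum_{h<i}\phi_h(y)\le\{N't\}<\sum_{h\le i}\phi_h(y).$$
This is a selection of $\mathcal T$, continuous with values in $L^1$. By (C) it has the required accuracy when $N'$ is large, which proves the claim.

In Step 3, define $x'$ using $\tilde v$ in place of $v$. Since $|a|+s^2\le\rho(0)$, we still have $x'\in\mathcal X$. The fixed point is now a trajectory of $F$ itself with $\|x\|_\infty\le r$, so $L^\infty$ local optimality applies.

Integration by parts gives $|\int_0^1p\cdot(\tilde v-v)\,dt|\le M_1s^2$. This adds $M_1s^2$ to the error in (15), and $M_1s$ to the right side of (16). Step 4 is unchanged. ∎

## References

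[1] H. A. Antosiewicz and A. Cellina, Continuous selections and differential relations, *J. Differential Equations*, vol 19, 1975, pp 386-398.

[2] J. Becerril and K. Cortez, Nondegeneracy conditions for control problems with nonregular mixed constraints, arXiv:2608.13834, 2026.

[3] A. Bressan, On the intersection of a Clarke cone with a Boltyanskii cone, *SIAM J. Control Optim.*, vol 45, 2007, pp 2054-2064.

[4] F. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley, New York, 1983.

[5] F. Clarke, Necessary conditions in dynamic optimization, *Mem. Amer. Math. Soc.*, vol 173, no 816, 2005.

[6] F. Clarke and M. R. de Pinho, Optimal control problems with mixed constraints, *SIAM J. Control Optim.*, vol 48, 2010, pp 4500-4524.

[7] F. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[8] M. R. de Pinho and G. N. Silva, Nonconvex optimal control problems with nonsmooth mixed state constraints.

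[9] A. V. Dmitruk and N. P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint, *SIAM J. Control Optim.*, vol 60, 2022, pp 1919-1941.

[10] A. Ferriero and E. M. Marchini, On the validity of the Euler–Lagrange equation, *J. Math. Anal. Appl.*, vol 304, 2005, pp 356-369.

[11] A. Fryszkowski, Continuous selections for a class of non-convex multivalued maps, *Studia Math.*, vol 76, 1983, pp 163-174.

[12] A. D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, *Trans. Amer. Math. Soc.*, vol 349, 1997, pp 2871-2900.

[13] A. D. Ioffe, On generalized Bolza problem and its application to dynamic optimization, *J. Optim. Theory Appl.*, vol 182, 2019, pp 285-309.

[14] A. Li and J. J. Ye, Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints, *Set-Valued Var. Anal.*, vol 24, 2016, pp 449-470.

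[15] R. B. Moreira and V. A. de Oliveira, A new constraint qualification for mixed constrained optimal control, arXiv:2605.16021, 2026.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[17] H. J. Sussmann, New theories of set-valued differentials and new versions of the maximum principle of optimal control theory, in *Nonlinear Control in the Year 2000*, Springer, London, 2001, pp 487-526.

[18] R. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.
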